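# Nearly exponential neural networks: A short proof of the order of approximation, with corrections

Claude

*Autonomous unpublished manuscript*

**Abstract.** For feedforward networks with a nearly exponential activation function, Wang and Xu (2010) stated one upper estimate and four inverse assertions in terms of the second modulus of smoothness. Their theorem cannot be proved as printed. The inverse assertions are false for best approximation (the first counterexample is due to Goebbels), and the upper estimate is false on general compact sets. We give a short, self-contained proof of the upper estimate on every compact convex subset of $[0,1]^d$. It uses no extension, smoothing or $K$-functional, and it lowers the constant from more than $12d$ to $4d+1$, which has the optimal order in $d$. On these sets, all five assertions then follow for the errors of suitably chosen networks. For best approximation by exponential networks, we prove an inverse theorem in the interior of the domain.

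*Keywords:* Order of approximation; Nearly exponential neural networks; Modulus of smoothness; Approximate convexity

## 1. Introduction

The use of feedforward neural networks (FNNs) as general-purpose models rests on their ability to approximate continuous functions on compact sets (Cybenko, 1989; Leshno, Lin, Pinkus, & Schocken, 1993). With $d$ inputs, $m$ hidden neurons and activation function $\sigma$, such a network computes

$$N(x)=\sum_{i=1}^m a_i\,\sigma(\mathbf w_i\cdot x+b_i),\qquad x\in\mathbb R^d. \tag{1.1}$$

Density does not tell us how large $m$ must be. Upper estimates of the error address this question (Barron, 1993; Mhaskar, 1996). When a matching lower estimate is available, the common rate is called the essential order of approximation (Xu & Cao, 2004).

Ritter (1999) treated the nearly exponential activation functions, which include the exponential and logistic functions, and bounded the error by the first modulus of smoothness. Xu and Wang (2006) and Wang and Xu (2010) stated upper and lower bounds in terms of the second modulus. Goebbels (2020a, 2020b) showed that these lower bounds are false for best approximation.

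The proofs of the upper bound that we know rest on a separate Jackson theorem. Wang and Xu (2010) quote one for the cube and extend the target function to the cube by Euclidean projection. This extension does not preserve the second modulus: it turns $x$ on $[0,1/2]$ into $\min(x,1/2)$. Goebbels (2020b) obtains estimates of every order for $d=1$ from the classical Jackson theorem. For smooth activations in several variables, Goebbels (2020c) uses the $K$-functional theory of Johnen and Scherer (1977). Both of his estimates have unspecified constants. Dekel (2010) studies $K$-functionals on convex domains, and Bondarenko, Prymak, and Shevchuk (2026) give a short smoothing argument on the ball.

Our proof avoids these tools. Adding a paraboloid to $f$ makes it almost convex, and subtracting the paraboloid makes it almost concave. A separating hyperplane then gives an affine approximation to $f$ near any prescribed point, with an explicit error bound on the whole domain. A polynomial average of these affine functions is the approximant.

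Section 2 states the results and explains how they differ from the printed theorem. Section 3 contains the polynomial estimate, Section 4 the proofs for networks and the counterexamples, and Section 5 the conclusions.

## 2. Notation and main results

Throughout, $n\ge1$ is an integer, $|x|$ is the Euclidean norm, $V\subset\mathbb R^d$ is nonempty and compact, and $\|\cdot\|$ is the supremum norm on $V$. Let $P_n(d)$ denote the polynomials of degree at most $n$ in each variable. Let $R_n^\sigma(d)$ denote the networks

$$\sum_{k\in\{0,\dots,n\}^d}a_k\,\sigma(-l\,k\cdot x+b_k),\qquad l>0,\quad a_k,b_k\in\mathbb R,$$

which have $(n+1)^d$ hidden neurons. For $f\in C(V)$ put

$$d_\infty(f,S)=\inf_{g\in S}\|f-g\|,\qquad E_n(f)=d_\infty(f,R_n^\sigma(d)).$$

The classes are nested, so $E_n(f)$ is nonincreasing in $n$.

**Definition 1.** With $\Delta_u^2f(x)=f(x+u)-2f(x)+f(x-u)$, the second modulus of smoothness is

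$$\omega_2(f,t)=\sup\{|\Delta_u^2f(x)|:\ |u|\le t,\ \ x,\,x\pm u\in V\}.$$

We write $f\in\mathrm{Lip}(\alpha)_2$ if $\omega_2(f,t)=O(t^\alpha)$.

**Definition 2** (Ritter, 1999). We call $\sigma:\mathbb R\to\mathbb R$ nearly exponential if each $\varepsilon>0$ admits reals $\beta,\gamma,\rho,\tau$ with

$$|\gamma\sigma(\beta t+\tau)+\rho-e^t|<\varepsilon\qquad(t\le0).$$

Set

$$w_n=\omega_2\Big(f,\frac1{n+2}\Big),\qquad K_d=\frac12\Big(\frac{\sqrt d\,\pi^2}{2}+1\Big)^2>12d.$$

Consider the following assertions about a sequence of errors $e_n$, with $C$ independent of $f$ and $n$.

(i) $e_n\le K_dw_n$.

(ii) $w_n\le Cn^{-2}\big\{\sum_{k=1}^nke_k+\|f\|\big\}$.

(iii) For $0<\alpha\le2$, $e_n=O(n^{-\alpha})$ if and only if $f\in\mathrm{Lip}(\alpha)_2$.

(iv) If $e_k\le(1+1/k)^2e_{k+1}$ for all $k$, then $w_n\le C\{e_n+n^{-2}\|f\|\}$.

(v) If $e_n$ is nonincreasing and $0\le\delta\le1$, then $w_n\le C\{n^{-2(1-\delta)}e_1+e_{[n^\delta]}+n^{-2}\|f\|\}$.

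Theorem 1 of Wang and Xu (2010) asserts, for every compact $V$ and $f\in C(V)$, the existence of nearly exponential networks satisfying (i)–(v). Its notation suggests $e_n=E_n(f)$, while its wording also allows $e_n$ to be the error of one chosen network. We treat both readings.

Their display (2.5) combines (i) with (iv), but prints Ritter's constant $\frac12+\frac{\pi^2}4\sqrt d$ in place of $K_d$. Since they derive that bound from (i), we read it with $K_d$. Proposition 1(3) below shows that no constant of order $\sqrt d$ is valid for all $f$.

**Theorem 1.** *Let $\sigma$ be nearly exponential, let $V$ be a compact convex subset of an axis-parallel cube of side $L>0$, and let $f\in C(V)$.*

(a) *For every $n\ge1$,*

$$E_n(f)\le(d+1+3dL^2)\,w_n. \tag{2.1}$$

*In particular, for $V\subset[0,1]^d$, assertion (i) holds for $e_n=E_n(f)$ with $4d+1$ in place of $K_d$.*

(b) *If $V\subset[0,1]^d$ and $f$ is not affine, there are $N_n\in R_n^\sigma(d)$ whose errors $e_n=\|f-N_n\|$ satisfy all of (i)–(v), with $C=2$. The extra hypotheses in (iv) and (v) are not needed.*

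(c) *Let $\sigma=\exp$ and $e_n=E_n(f)$, and let $W$ be a compact convex subset of the interior of $V$. With $w_n$ replaced by $\omega_2(f|_W,1/(n+2))$, assertions (ii) and (v) hold with $C=C(V,W)$. So does (iv), if the exponent $2$ in its hypothesis is replaced by some $\nu<2$ and $C$ may depend on $\nu$. For $0<\alpha<2$, the rate $E_n(f)=O(n^{-\alpha})$ implies $f|_W\in\mathrm{Lip}(\alpha)_2$.*

The next proposition explains the departures from the printed statement.

**Proposition 1.**

(1) *For $V=[0,1]^d$, any nearly exponential $\sigma$ and $e_n=E_n(f)$, each of (ii)–(v) is false. The single function $\sqrt{x_1}$ violates (ii), (iii) and (v).*

(2) *For $d\ge2$, any $\sigma$ and any $n$, the inequality $E_n(f)\le K_dw_n$ fails for some $f$ on some compact subset of $[0,1]^d$. It also fails for some $f$ on some cube $[0,L]^d$.*

(3) *For $\sigma=\exp$, $V=[0,1]^d$ and any $n$, the constant in (i) cannot be smaller than $d/\pi^2$.*

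(4) *Theorem 1(c) extends neither to the logistic activation function nor to $\alpha=2$.*

**Remark 1.** Part (a) carries the main content. It gives the neuron count of Wang and Xu: for $V\subset[0,1]^d$, precision $\varepsilon$ is reached with $(n+1)^d$ hidden neurons whenever $K_dw_n<\varepsilon$, and already when $(4d+1)w_n<\varepsilon$. For affine $f$ it gives $E_n(f)=w_n=0$, although no network need represent $f$ exactly.

Part (b) settles the existential reading. Its lower bounds come from the freedom to choose the networks, and they do not limit what other networks can achieve. Part (c) gives such a limit. By Proposition 1(2), restrictions on both the shape and the size of $V$ are needed under either reading.

**Remark 2.** The individual devices below are classical.

- The maximum argument in Lemma 1, and bounds of the form $(1+|x-z|^2/(2h^2))\,\omega_2(f,h)$, are familiar in one variable from Păltănea (1988, 2004).
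- The use of Carathéodory's theorem for almost convex functions goes back to Hyers and Ulam (1952). Brudnyi and Kalton (2000) use related reasoning for affine approximation on convex sets.
- Lemma 2 uses the Fejér–Korovkin kernel (Korovkin, 1960). Joining local approximants by a polynomial partition of unity is standard; see, for example, Dai and Prymak (2022).
- Lemma 3 is Ritter's (1999) argument, and part (c) uses Bernstein's dyadic method.

The simplification lies in separating $f+q$ from $f-q$, up to constants, for a paraboloid $q$. The resulting error bound holds on all of $V$, so the boundary needs no attention and one second-moment computation finishes the proof.

## 3. Uniform approximation by polynomials on convex sets

**Lemma 1.** *Let $V$ be compact and convex, $f\in C(V)$, $h>0$ and $\omega>\omega_2(f,h)$. For each $z\in\mathbb R^d$ there is an affine function $\varphi_z$ such that*

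$$|f(x)-\varphi_z(x)|\le\Big(d+1+\frac{|x-z|^2}{2h^2}\Big)\omega\qquad(x\in V). \tag{3.1}$$

**Proof.** Put $q(x)=\omega|x-z|^2/(2h^2)$, and let $g$ be either $q+f$ or $q-f$. Since $\Delta_u^2q=\omega|u|^2/h^2$, we have

$$\Delta_u^2g>-\omega\quad\text{if }|u|\le h,\qquad\qquad\Delta_u^2g>0\quad\text{if }|u|=h.$$

Take a segment in $V$, and let $G$ be $g$ minus its linear interpolant at the endpoints. Suppose $G$ attains its maximum $M$ at $x$. Take $u$ along the segment, with length the smaller of $h$ and the distance from $x$ to the nearer endpoint. Since $\Delta_u^2G(x)\le0$, we must have $|u|<h$. Hence one of $x\pm u$ is an endpoint, and

$$-\omega<\Delta_u^2G(x)\le0-2M+M=-M.$$

Thus $g$ exceeds each of its chords by less than $\omega$. Applying this $d+1$ times gives, for convex combinations of $d+2$ points $x^i\in V$,

$$g\Big(\sum t_ix^i\Big)<\sum t_i\,g(x^i)+(d+1)\omega. \tag{3.2}$$

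Let $H_\pm\subset\mathbb R^{d+1}$ be the convex hull of the graph of $f\pm(q+(d+1)\omega)$ over $V$. By Carathéodory's theorem, each point of $H_\pm$ is a convex combination of $d+2$ points of that graph. By (3.2) and $q\ge0$, the set $H_+$ lies strictly above the graph of $f$, and $H_-$ lies strictly below it.

These disjoint compact convex sets are strictly separated by a hyperplane. It is not vertical, because both sets project onto $V$. It is therefore the graph of an affine function $\varphi_z$ lying between $f-q-(d+1)\omega$ and $f+q+(d+1)\omega$. □

**Lemma 2.** *Put $s_n=\sin\frac{\pi}{2n+2}$. There are $z_0,\dots,z_n\in[0,1]$ and polynomials $p_0,\dots,p_n$ of degree at most $n-1$ such that, on $[0,1]$,*

$$p_j\ge0,\qquad\sum_jp_j=1,\qquad\sum_jp_j(x)(x-z_j)^2\le s_n^2. \tag{3.3}$$

**Proof.** For $0\le k\le n+1$, let $c_k$ be proportional to $\sin\frac{k\pi}{n+1}$, with $\sum c_k^2=1$. Then $c_0=c_{n+1}=0$, and $2c_k-c_{k-1}-c_{k+1}=4s_n^2c_k$ for $1\le k\le n$. Multiplying by $c_k$ and summing gives $\sum_{k=1}^{n+1}(c_k-c_{k-1})^2=4s_n^2$. Define

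$$J(\theta)=\frac1{n+1}\Big|\sum_{k=1}^nc_ke^{ik\theta}\Big|^2,\qquad\theta_j=\frac{2\pi j}{n+1}\quad(0\le j\le n).$$

The mean of a trigonometric polynomial of degree at most $n$ over $n+1$ equally spaced points of the circle is its constant term. Since $4\sin^2(\theta/2)=|1-e^{i\theta}|^2$, either choice of sign gives

$$\sum_jJ(\theta\pm\theta_j)=1,\qquad\sum_jJ(\theta\pm\theta_j)\sin^2\frac{\theta\pm\theta_j}2=\frac14\sum_k(c_k-c_{k-1})^2=s_n^2. \tag{3.4}$$

Write $x=\sin^2(\theta/2)$ and $z_j=\sin^2(\theta_j/2)$, and set

$$p_j(x)=\tfrac12\big(J(\theta+\theta_j)+J(\theta-\theta_j)\big).$$

This is an even trigonometric polynomial of degree at most $n-1$, hence an algebraic polynomial of degree at most $n-1$ in $x$. Finally,

$$|x-z_j|=\Big|\sin\frac{\theta+\theta_j}2\,\sin\frac{\theta-\theta_j}2\Big|\le\Big|\sin\frac{\theta\pm\theta_j}2\Big|,$$

so (3.4) implies (3.3). □

**Theorem 2.** *For compact convex $V\subset[0,1]^d$, $f\in C(V)$ and $h>0$,*

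$$d_\infty(f,P_n(d))\le\Big(d+1+\frac{d\,s_n^2}{2h^2}\Big)\omega_2(f,h). \tag{3.5}$$

**Proof.** Fix $\omega>\omega_2(f,h)$ and put

$$P(x)=\sum_{j\in\{0,\dots,n\}^d}p_{j_1}(x_1)\cdots p_{j_d}(x_d)\,\varphi_{(z_{j_1},\dots,z_{j_d})}(x)\ \in P_n(d).$$

The weights are nonnegative and sum to one. Averaging (3.1) with these weights, and using (3.3) in each coordinate, gives $\|f-P\|\le(d+1+ds_n^2/(2h^2))\,\omega$. Let $\omega$ decrease to $\omega_2(f,h)$. □

## 4. Proofs of Theorem 1 and Proposition 1

We first pass from polynomials to networks.

**Lemma 3.** *Let $\sigma$ be nearly exponential. For one of the choices $y=x$ or $y=(1,\dots,1)-x$, every sum*

$$\sum_{k\in\{0,\dots,n\}^d}a_ke^{-l\,k\cdot y},\qquad l>0, \tag{4.1}$$

*is a uniform limit on $[0,1]^d$ of elements of $R_n^\sigma(d)$. So is every polynomial in $P_n(d)$.*

**Proof.** Since $\sigma\not\equiv0$, the neuron with $k=0$ can represent any constant. In Definition 2, $\beta\ne0$ whenever $\varepsilon<1/2$, so $\beta$ has a fixed sign along some sequence $\varepsilon\to0$. Take $y=x$ if that sign is positive, and $y=(1,\dots,1)-x$ otherwise. In both cases $-\beta l\,k\cdot y$ differs from $-|\beta|l\,k\cdot x$ by a constant. Hence

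$$\sum_ka_k\big(\gamma\sigma(-\beta l\,k\cdot y+\tau)+\rho\big)$$

belongs to $R_n^\sigma(d)$, and it is within $\varepsilon\sum|a_k|$ of (4.1).

Now write a polynomial of $P_n(d)$ in the variable $y$, and replace each $y_i$ by $(1-e^{-ly_i})/l$. The result has the form (4.1) and converges uniformly to the polynomial as $l\to0$. □

**Proof of Theorem 1(a).** The class $R_n^\sigma(d)$ is invariant under translations and positive dilations. Rescale the cube to $[0,1]^d$, and apply Lemma 3 and Theorem 2 with $h=1/(L(n+2))$. Since

$$\frac{(n+2)^2s_n^2}2\le\frac{\pi^2}8\Big(\frac{n+2}{n+1}\Big)^2\le\frac{9\pi^2}{32}<3,$$

we obtain (2.1). □

**Proof of Theorem 1(b).** If some $w_n$ vanished, Lemma 1 with $\omega\to0$ would make $f$ a uniform limit of affine functions, and hence affine. So $w_n>0$, and (a) provides $N\in R_n^\sigma(d)$ with $\|f-N\|<6d\,w_n$. The function $c\mapsto\|f-N-c\|$ is continuous and unbounded. We can therefore choose $N_n=N+c\in R_n^\sigma(d)$ with

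$$e_n=6d\,w_n.$$

This gives (i), and it gives (iii) because $\omega_2(f,t)$ is monotone in $t$. Moreover, $w_n\le w_k\le e_k$ for $1\le k\le n$. Taking $k=n$ gives (iv), and taking $k=[n^\delta]$ gives (v). Multiplying by $k$ and summing gives (ii) with $C=2$. □

For part (c) alone, we use the following inequality of Borwein and Erdélyi (1996). If $v(t)=a_0+\sum_{i=1}^ma_ie^{\lambda_it}$ with arbitrary real $a_i,\lambda_i$, and $r>0$, then

$$|v'(t_0)|\le\frac{2m-1}{r}\max_{|t-t_0|\le r}|v(t)|. \tag{4.2}$$

**Proof of Theorem 1(c).** Choose $r>0$ with $W+[-2r,2r]^d\subset V$, and $m$ with $2^m\le n<2^{m+1}$. For $0\le j\le m$, take $Q_j\in R_{2^j}^{\exp}(d)$ with $\|f-Q_j\|\le e_{2^j}+\varepsilon$. Put $Q_{-1}=0$ and $U_j=Q_j-Q_{j-1}$.

On each line parallel to a coordinate axis, $U_j$ and its first partial derivatives are exponential sums with at most $2^{j+1}$ nonconstant terms. Two applications of (4.2) bound all second partial derivatives of $U_j$ on $W$ by $(2^{j+2}/r)^2\|U_j\|$. As $W$ is convex,

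$$\omega_2\Big(f|_W,\frac1{n+2}\Big)\le4\|f-Q_m\|+\frac{16d}{r^2n^2}\sum_{j=0}^m4^j\|U_j\|.$$

Use $\|U_j\|\le\|f-Q_j\|+\|f-Q_{j-1}\|$ and let $\varepsilon\to0$. The right side is then at most $Cn^{-2}\{\|f\|+\sum_{j=0}^m4^je_{2^j}\}$. Monotonicity gives $4^je_{2^j}\le4\sum_{2^{j-1}<k\le2^j}ke_k$, which proves (ii) on $W$.

Splitting the sum in (ii) at $[n^\delta]$ gives (v). The modified hypothesis of (iv) gives $e_k\le(n/k)^\nu e_n$ for $k\le n$, so $\sum_{k\le n}ke_k\le C_\nu n^2e_n$. Finally, if $e_k=O(k^{-\alpha})$ with $\alpha<2$, then $\sum_{k\le n}ke_k=O(n^{2-\alpha})$, and $f|_W\in\mathrm{Lip}(\alpha)_2$. □

**Proof of Proposition 1.** (1) We use the classical endpoint effect for algebraic polynomials. Let $f(x)=\sqrt{x_1}$. In the notation of Lemma 2,

$$|\sqrt x-\sqrt{z_j}|=\Big|\,\big|\sin\tfrac\theta2\big|-\big|\sin\tfrac{\theta_j}2\big|\,\Big|\le\Big|\sin\frac{\theta\pm\theta_j}2\Big|.$$

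By (3.4) and the Cauchy–Schwarz inequality, $\sum_jp_j(x_1)\sqrt{z_j}$ is within $s_n$ of $f$. Lemma 3 gives $E_n(f)=O(1/n)$. On the other hand, $\omega_2(f,t)\ge(2-\sqrt2)\sqrt t$ for $t\le1/2$. This contradicts (ii), (iii) with $\alpha=1$, and (v) with $\delta=2/3$.

For (iv) we use the example of Goebbels (2020a, 2020b). With $y$ as in Lemma 3, the function $f=e^{-(n+2)y_1}$ has $\|f\|=1$ and $E_k(f)=0$ for all $k\ge1$. Assertion (iv) would give $(1-e^{-1})^2\le w_n\le Cn^{-2}$ for every $n$.

(2) We use the alternating-sum obstruction for ridge functions (see Pinkus, 2015). List $\{0,\dots,n\}^d$ as $k^1,\dots,k^m$, and choose $v_i\perp k^i$ with $|v_i|=4^{-i}$. With $x^0$ the center of the unit cube, put

$$V=\Big\{x^0+\sum_i\epsilon_iv_i:\ \epsilon\in\{0,1\}^m\Big\}\subset[0,1]^d.$$

A relation $\sum c_iv_i=0$ with integers $|c_i|\le2$ is trivial, since its first nonzero term would dominate the rest. So the $2^m$ points are distinct, and none is the midpoint of two others.

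The function $f=(-1)^{\sum\epsilon_i}$ on $V$ therefore has $w_n=0$. Each neuron is invariant under translation by some $v_i$, so $\sum_{x\in V}f(x)N(x)=0$ for all $N\in R_n^\sigma(d)$. Thus $\sum_Vf\,(f-N)=2^m$, and $E_n(f)\ge1$.

Next, extend $f$ to a smooth function $F$ on $\mathbb R^d$. On $[0,L]^d$, the function $F(x/L)$ still has $E_n\ge1$, by dilation invariance. Its modulus $w_n$ tends to $0$ as $L\to\infty$.

(3) Let $f(x)=\sum_{i=1}^d\cos((n+1)\pi x_i)$, so that $w_n\le\pi^2$. Fix $l>0$ and put $t_j=j/(n+1)$ for $0\le j\le n+1$. The divided difference at the $n+2$ nodes $e^{-lt_j}$ annihilates polynomials of degree at most $n$, and its weights alternate in sign and sum to zero. It therefore yields probability measures $\mu_+$ and $\mu_-$, supported on the $t_j$ with even and odd $j$ respectively, that agree on $1,e^{-lt},\dots,e^{-nlt}$.

Their $d$-fold products agree on every network with parameter $l$, but give $f$ the integrals $d$ and $-d$. As $l$ is arbitrary, $E_n(f)\ge d\ge(d/\pi^2)w_n$.

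(4) Take $V=[0,1]$ and $W=[1/4,3/4]$. For logistic $\sigma$, the function $f(x)=\sigma(-l(x-1/2))$ belongs to $R_1^\sigma(1)$ and has norm at most $1$. For $h=1/(n+2)\le1/8$, its second difference at the points $\frac12,\frac12+h,\frac12+2h$ tends to $1/2$ as $l\to\infty$. So (ii) on $W$ would imply $1/2\le Cn^{-2}$ for all $n\ge6$.

For $\alpha=2$, take the lacunary series $f(x)=\sum_{j\ge2}4^{-j}T_{2^j}(2x-1)$, where $T_m$ is the Chebyshev polynomial of degree $m$. Truncation and Lemma 3 give $E_n(f)=O(n^{-2})$. With $s=\arcsin2t$ and small $t>0$, the terms with $2^js\le1$ give

$$|\Delta_t^2f(1/2)|=2\sum_{j\ge2}4^{-j}(1-\cos2^js)\ge c\,t^2\log(1/t)$$

for an absolute constant $c>0$. Hence $f|_W\notin\mathrm{Lip}(2)_2$. □

## 5. Conclusions

On compact convex sets, the second-order upper estimate for nearly exponential networks follows from a separation argument and one moment identity. In the unit cube the constant $4d+1$ is independent of the shape of the set, and its linear growth in $d$ is unavoidable. The five assertions of Wang and Xu then hold there for suitably chosen networks whenever the target is not affine.

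The printed statement for arbitrary compact sets is false, and so are its inverse assertions for best approximation. For exponential networks, approximation rates $n^{-\alpha}$ with $\alpha<2$ still force the corresponding smoothness in the interior of the domain.
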